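# Policy Identification for Markov Decision Processes from Observed State Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Policy identification is the task of recovering the decision rule of an agent from its behavior. This paper studies the task for finite Markov Decision Processes (MDPs) in which a learning agent knows the transition model and sees only the state probability distribution (pd) of a swarm. The $p$ actions are Gaussian perturbations of arbitrary nominal dynamics. Given a deterministic policy, we compute exactly the probability that no other stationary policy explains its observations. The answer is combinatorial and depends on neither the nominal probabilities nor the covariances. On every regular transition graph of large degree, the stationary pd reveals the action at almost every state if $p\le3$, and at almost no state if $p\ge4$. For an isotropic MDP and a uniformly released swarm, the number of transitions that must be watched has a sharp threshold $\delta_p\sim2\ln p$, whereas a fully randomized policy needs exactly $p$. The main tool is an extension of the conic Crofton formula to products of cones whose factors are rotated separately.

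## I. INTRODUCTION

Learning by observation lets an agent profit from the decisions of others without communicating with them. When the others form a swarm, their actions are usually invisible, and only their distribution over the states can be measured.

El Chamie, Açıkmeşe and Mesbahi [1] study this situation for average-cost MDPs [2]. Their learning agent matches the performance of a hidden stationary policy by descending a loss with two terms. One term uses the known cost matrix, and the other penalizes disagreement with the observed pd. We ask whether the policy is hidden at all: *when does the penalty alone determine it?* Whenever it does, the learning agent needs no cost matrix.

Related work estimates Markov chains from the fluctuations of a finite population [3], or from pairs of distributions by convex programming [4]. In our setting there are $n(p-1)$ unknowns for $n$ states, and each transition supplies $n-1$ equations. Linear algebra therefore needs $p$ transitions. An optimal policy, however, can be taken deterministic, and then nonnegativity does part of the work. The question becomes whether a random subspace meets a product of cones.

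Such questions have exact answers in two classical cases. The first is a subspace whose law is invariant under all rotations. The conic Crofton formula then applies [5], [6], and it yields the phase transitions of [7]. These extend asymptotically to kernels of matrices with independent standardized entries [8]. The second case is symmetry under sign changes [9], [10] or other reflection groups [11]. For sign changes, the count of regions of a hyperplane arrangement [12], [13] also covers subspaces in special position. With three or more actions, MDPs generally fit neither case. Each state has its own successors, the same random columns recur at every transition, and the observed pd depends on those columns.

This paper gives an exact formula that needs only a separate rotational symmetry at each state. It contains the Crofton formula for these cones and the region count as special cases, and it also applies to any prescribed subset of the states. We have not found it in the literature. Its proof replaces the cones by random subspaces one at a time, in the spirit of iterated kinematic formulas [5] and of McDiarmid's comparison between random orientations and percolation [14].

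Section II gives the model, and Section III relates identification to cones and to costs. The results are stated in Section IV and proved in Section V. Section VI works out examples, and Section VII lists what remains open.

## II. PROBLEM FORMULATION

### A. MDP with Random Transitions

We use the following notation.

- The states are $S=\{1,\dots,n\}$ and the actions are $1,\dots,p$, with $p\ge2$. The vector $g_{s,a}\in\mathbb R^n$ is the pd of the next state after action $a$ in state $s$.
- A stationary policy is a decision matrix $Q\ge0$ with $Q\mathbf 1=\mathbf 1$. Column $s$ of its transition matrix $M(Q)$ is $\sum_aQ(s,a)g_{s,a}$. The state pd obeys $x_{t+1}=M(Q)x_t$.
- The transition graph is a strongly connected directed graph on $S$, with loops allowed. The set of successors of $s$ is $\Gamma(s)$, and $\Gamma(I)=\bigcup_{s\in I}\Gamma(s)$.
- $H_s$ is the space of zero-sum vectors supported on $\Gamma(s)$. Also $H=\mathbf 1^\perp\subset\mathbb R^n$ and $u=\mathbf 1/n$.
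- Optimality refers to the long-run average of a cost $C(s,a)$.

**Assumption 1.** The transitions have the form
$$g_{s,a}=\bar g_s+\sigma_s\xi_{s,a}.$$
Here $\bar g_s$ is a fixed pd with support $\Gamma(s)$. The vectors $\xi_{s,a}\sim N(0,\Sigma_s)$ are independent, and $\Sigma_s$ has range $H_s$. The scales $\sigma_s>0$ may depend on all the $\xi_{s,a}$, and they keep every $g_{s,a}$ positive on $\Gamma(s)$.

Every stationary policy then has a unique stationary pd, which is positive. We call the MDP *isotropic* if, for all $s$, $\Gamma(s)=S$, $\bar g_s=u$, $\Sigma_s$ is the orthogonal projector onto $H$, and $\sigma_s=\sigma$.

### B. Observing the State Distribution

The observed agents follow a policy $\bar Q$. Unless stated otherwise, it is fixed before the MDP is drawn and takes a single action $\pi(s)$ in each state $s$. The learning agent knows all the $g_{s,a}$ and sees the pairs $(x_t,M(\bar Q)x_t)$ for $t=1,\dots,T$. We consider three kinds of observations.

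- *Steady state:* $T=1$, and $x_1$ is the stationary pd of $\bar Q$.
- *Prescribed starts:* $x_1,\dots,x_T$ are fixed in advance.
- *Trajectory:* $x_1=u$ and $x_{t+1}=M(\bar Q)x_t$.

The decision matrices that explain the observations form the polytope
$$\mathcal P=\{Q:\ M(Q)x_t=M(\bar Q)x_t\ \text{ for } t=1,\dots,T\}.$$
This is the zero set of the penalty in [1]. A set $B\subseteq S$ is *revealed* if every $Q\in\mathcal P$ agrees with $\bar Q$ on the rows in $B$. The policy is revealed if $S$ is. A state that is not revealed is *hidden*.

**Problem Formulation.** Find the probability that a given set of states is revealed, and the number of transitions needed to reveal the policy.

**Remark:** As in [1], the competing policies may be randomized. An agent that is promised a deterministic policy faces a different, combinatorial problem.

## III. IDENTIFICATION IN MULTI-AGENT SYSTEMS

In a large swarm, the pd is measured by counting the agents in each state [1]. We treat these measurements as exact and first express their content geometrically.

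Relabel the actions so that $\pi(s)=1$ for all $s$, and put
$$Z=\{z\in\mathbb R^p:\mathbf 1^Tz=0\},\qquad \mathcal K=\{z\in Z: z(a)\ge0\text{ for }a\ge2\}.$$
The cone $\mathcal K$ is pointed, meaning that it contains no line. Let $\Xi_s=[\xi_{s,1}\cdots\xi_{s,p}]$ and $y_s=(x_1(s),\dots,x_T(s))^T$. In steady state, set $y_s=1$ instead. Define
$$\mathcal L=\Big\{(z_1,\dots,z_n)\in Z^n:\ \sum_s(\Xi_sz_s)\,y_s^T=0\Big\},\tag{1}$$
and write $z_B=(z_s)_{s\in B}$.

**Lemma 1.** *The set $B$ is revealed if and only if $z_B=0$ for every $z\in\mathcal L\cap\mathcal K^n$.*

*Proof.* The rows $z_s$ of $Q-\bar Q$ lie in $\mathcal K$. Conversely, a small positive multiple of any element of $\mathcal K^n$ has this form. The condition $Q\in\mathcal P$ reads $\sum_s\sigma_sx_t(s)\Xi_sz_s=0$ for all $t$. The positive factors $\sigma_s$, and in steady state also $x_1(s)$, can be absorbed into $z_s$. ∎

In steady state, identification is dual to the inequalities of inverse reinforcement learning [15].

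**Proposition 1.** *The stationary pd reveals $\bar Q$ if and only if $\bar Q$ is the only optimal stationary policy for some cost that depends on the state alone.*

*Proof.* Policies with the same stationary pd tie under every such cost. Conversely, suppose that $\bar Q$ is revealed. Then no nontrivial nonnegative combination of the vectors $g_{s,a}-g_{s,1}$, $a\ge2$, vanishes. By Gordan's theorem, some $h$ has a positive inner product with all of them. Put $c(s)=h(s)-h^Tg_{s,1}$. A policy $Q$ with stationary pd $x$ has average cost
$$x^Tc=\sum_{s,a}x(s)Q(s,a)\,h^T(g_{s,a}-g_{s,1}).$$
This is nonnegative and vanishes only for $Q=\bar Q$. ∎

## IV. MAIN RESULTS

Project a standard Gaussian vector of $Z$ onto $\mathcal K$. Let $k\in\{0,\dots,p-1\}$ be the dimension of the face whose relative interior contains the projection. Its mean $\delta_p=\mathbb Ek$ is the statistical dimension of $\mathcal K$ [7]. Lemma 2 below shows that $\mathbb E(-1)^k=0$ and
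$$\delta_2=\tfrac12,\qquad\delta_3=\tfrac56,\qquad\delta_p\ge\delta_4=1.0877\ldots\ \ (p\ge4),\qquad\delta_p\sim2\ln p.$$

Let $k_1,\dots,k_n$ be independent copies of $k$, and let $\mathcal V_s=\{hy_s^T:h\in H_s\}$. For sets of states, define
$$k(I)=\sum_{s\in I}k_s,\qquad r(I)=\dim\sum_{s\in I}\mathcal V_s,\qquad\nu(J)=\max_{I\subseteq J}\,[k(I)-r(I)].$$
In steady state,
$$r(I)=|\Gamma(I)|-\operatorname{comp}(I),\tag{2}$$
where $\operatorname{comp}(I)$ counts the connected components of the hypergraph on $\Gamma(I)$ with edges $\Gamma(s)$, $s\in I$. Indeed, the spaces $H_s$ in one component span the zero-sum vectors on that component.

The first theorem says that nonnegativity acts as if state $s$ had only $k_s$ unknowns.

**Theorem 1.** *Suppose Assumption 1 holds, with steady-state observations or prescribed starts. For $B\subseteq S$, put $d_B=\nu(S)-\nu(S\setminus B)$. Then*
$$\operatorname{Prob}[B\text{ is revealed}]=\mathbb E(-1)^{d_B},\tag{3}$$
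*and*
$$\operatorname{Prob}[d_B>0]\le\operatorname{Prob}[B\text{ is not revealed}]\le2\operatorname{Prob}[d_B>0].\tag{4}$$
*If the learning agent is also told the policy on a fixed set $F$ disjoint from $B$, the same statements hold with $S\setminus F$ in place of $S$.*

Call the graph *$\Delta$-regular* if each state has $\Delta$ successors and $\Delta$ predecessors.

**Corollary 1.** *In steady state the following hold, with constants $c_1,c_2>0$ that depend only on $p$.*

*(a) If $p\ge4$, then on every graph the expected fraction of hidden states is at least $(\delta_p-1)/(p-1)$.*

*(b) If $p\le3$, then on every $\Delta$-regular graph the expected fraction of hidden states is at most $c_1e^{-c_2\Delta}$.*

*(c) If $p\ge4$, then on every $\Delta$-regular graph the expected fraction of revealed states is at most $c_1/\Delta$.*

*Proof.* Write $d_s=d_{\{s\}}$ and $U=\{s:d_s>0\}$. By (4), the expected number of hidden states lies between $\mathbb E|U|$ and $2\mathbb E|U|$.

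The set $U$ is the intersection of all maximizers of $k(I)-r(I)$. Since $r$ is submodular, $U$ is itself a maximizer. Comparing it with $\emptyset$ and with $S$ gives
$$k(U)\ge r(U),\qquad k(S\setminus U)\le n-r(U).\tag{5}$$
Thus $(p-1)|U|\ge k(U)\ge k(S)-n$. Taking expectations proves (a).

Now let the graph be $\Delta$-regular, and put $\epsilon=|\delta_p-1|/3$. By enlarging $c_1$, we may assume $\Delta\ge1/\epsilon$. Each component in (2) has at least $\Delta$ vertices, so $r(U)\ge(1-1/\Delta)|\Gamma(U)|$. Define
$$\ell_j=\frac1\Delta\sum_{s:\,j\in\Gamma(s)}k_s,\qquad\Lambda=\sum_j\big(|\ell_j-\delta_p|-\epsilon\big)_+.$$
Hoeffding's inequality gives $\mathbb E\Lambda\le2n(p-1)e^{-2\epsilon^2\Delta/(p-1)^2}$.

If $p\le3$, then
$$(1-\epsilon)|\Gamma(U)|\le k(U)\le\sum_{j\in\Gamma(U)}\ell_j\le(1-2\epsilon)|\Gamma(U)|+\Lambda.$$
Regularity gives $|U|\le|\Gamma(U)|$, so $|U|\le\Lambda/\epsilon$. This proves (b).

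If $p\ge4$, put $J=S\setminus\Gamma(U)$. All predecessors of $J$ lie outside $U$, so (5) gives
$$(1+2\epsilon)|J|-\Lambda\le\sum_{j\in J}\ell_j\le k(S\setminus U)\le|J|+n/\Delta.$$
Hence $\mathbb E|J|$ and $\mathbb E\,k(S\setminus U)$ are both $O(n/\Delta)$.

Split the maximum defining $\nu(S)$ according to whether $s\in I$. This shows that $d_s=(k_s-j_s)_+$, where the integer $j_s\ge0$ depends only on the variables other than $k_s$. Since $\mathbb E(-1)^{k_s}=0$, formula (3) gives
$$\operatorname{Prob}[s\text{ is revealed}]\le\operatorname{Prob}[j_s\ge1]=\frac{\operatorname{Prob}[k_s=1,\ s\notin U]}{\operatorname{Prob}[k=1]}.$$
The denominator is positive because $\mathcal K$ has extreme rays. The numerators sum to at most $\mathbb E\,k(S\setminus U)$, which proves (c). ∎

By Proposition 1, part (b) also concerns the expressive power of costs. Take $\Delta$ to be at least a large multiple of $\ln n$. With at most three actions, almost every deterministic policy is then the unique optimum of some state cost. By part (c), with four or more actions almost none is.

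The second theorem treats trajectories, where the vectors $x_t$ depend on the MDP.

**Theorem 2.** *Let the MDP be isotropic, let $p,T\le n$, and let a trajectory be observed. Then Theorem 1 holds with $\nu(J)=(k(J)-T(n-1))_+$. In particular,*
$$\operatorname{Prob}[\text{the policy is revealed}]=\mathbb E(-1)^{(k_1+\dots+k_n-T(n-1))_+}.\tag{6}$$
*If instead $\bar Q$ is a fixed policy with all entries positive, it is almost surely revealed when $T\ge p$, and it is never revealed when $T<p$.*

A revealed policy is recovered by the following procedure, which does not use the costs.

> **Algorithm 1** Learning the Observed Policy
> 1. Observe $T$ transitions of the state pd.
> 2. Find any $Q\in\mathcal P$ by linear programming.
> 3. Follow $Q$ from then on.

**Corollary 2.** *Fix $p$ and $T$ in Theorem 2, and let $n\to\infty$. Each statement below holds with probability $1-e^{-\Omega(n)}$.*

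*(a) If $T>\delta_p$, the policy is revealed, so Algorithm 1 returns $\bar Q$.*

*(b) If $T<\delta_p$, every state is hidden. Moreover, some $Q\in\mathcal P$ has $Q(s,\pi(s))=0$ in at least $\beta n$ states, where $\beta=\beta(p,T)>0$.*

*(c) If $T>2e\ln p$, all $p^n$ deterministic policies are revealed, each by its own trajectory. This includes an optimal policy for every cost matrix.*

*Parts (a) and (b) also hold in steady state, with $T=1$.*

*Proof.* Put $D=T(n-1)$. In steady state, (2) gives the same $\nu$ as Theorem 2 does for $T=1$, so one proof covers both cases.

By (4), the probability that the policy is not revealed is at most $2\operatorname{Prob}[k(S)>D]$. Hoeffding's inequality gives (a). Lemma 2 shows that $\mathbb Ee^{k/2}\le p^{e-1}$, so the failure probability in (c) is at most
$$2p^n\,p^{(e-1)n}e^{-D/2}=2\exp\big(en\ln p-D/2\big).$$

For (b), note that $d_s=k_s$ whenever $k(S\setminus\{s\})\ge D$. By (3), the state $s$ is revealed with probability at most $\operatorname{Prob}[k(S\setminus\{s\})<D]=e^{-\Omega(n)}$. A union bound shows that every state is hidden.

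Next choose $Q\in\mathcal P$ minimizing $\sum_sQ(s,\pi(s))$, and let $F=\{s:Q(s,\pi(s))=0\}$. Suppose that some $Q'\in\mathcal P$ other than $\bar Q$ agrees with $\bar Q$ on $F$. For small $\theta>0$, the matrix $Q+\theta(Q'-\bar Q)$ then lies in $\mathcal P$ and has a smaller sum, a contradiction. So being told the policy on $F$ reveals all of it.

For a fixed $F$, the last event has probability at most $\operatorname{Prob}[k(S\setminus F)\le D]$, by (4). If $|F|\le\beta n$ and $\beta$ is small, this is at most $e^{-cn}$ with $c>0$ independent of $\beta$. For small enough $\beta$ there are at most $e^{cn/2}$ such sets, which proves (b). ∎

The threshold $\delta_p$ persists when the observed agents optimize random costs of the kind simulated in [1].

**Corollary 3.** *Let the costs $C(s,a)$ be independent, uniform on $[0,1]$, and independent of the transitions. Let $\bar Q$ be an optimal deterministic policy. Then Corollary 2(a) and (b) hold with probability tending to one.*

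*Proof.* Let $\Xi=[\Xi_1\cdots\Xi_n]$. With probability tending to one, $\|\Xi\|=O(\sqrt n)$ and some entry of $\Xi$ is below $-1$. Positivity then forces $\sigma\le1/n$, so
$$\eta:=\sigma\|\Xi\|=O(n^{-1/2}).\tag{7}$$

All the chains are irreducible, so $\pi(s)$ attains the minimum in the optimality equation [2, Ch. 8]
$$v+h(s)=\min_a\big[C(s,a)+\sigma\xi_{s,a}^Th\big],\qquad\mathbf 1^Th=0.$$
This gives $\|h\|\le\sqrt n+\eta\|h\|$, and hence $\|\sigma\Xi^Th\|=O(1)$. Only $O(n^{2/3})$ states can therefore have $|\sigma\xi_{s,a}^Th|>n^{-1/3}$ for some $a$. With probability tending to one, at most $n^{3/4}$ states have two costs within $2n^{-1/3}$ of each other.

In every other state, $\pi(s)$ minimizes $C(s,\cdot)$. Thus $\pi$ belongs to a list of $e^{o(n)}$ policies determined by $C$ alone. A union bound in Corollary 2 finishes the proof. ∎

**Remark:** In the isotropic steady state with $p\le3$, the learning agent thus needs no cost matrix. For $p\ge4$ it does, even if the observed policy is known to be optimal. Take $Q$ and $F$ from the proof of Corollary 2(b). The policy $\bar Q$ has zero cost under $C(s,a)=1[a\ne\pi(s)]$. The policy $Q$ has zero cost under $C'(s,a)=1[s\in F,\ a=\pi(s)]$, and it produces the same observations.

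Whatever the learning agent does, its own pd satisfies $\|x_{t+1}-u\|\le\eta\|x_t\|$. By (7), it spends a fraction at least $\beta-o(1)$ of its time in $F$, where $C+C'=1$. Under one of the two costs, it therefore loses at least $\beta/2-o(1)$ per step.

## V. PROOF OF MAIN RESULTS

All cones in this section are convex and polyhedral. Put $m=p-1=\dim Z$. The intrinsic volume $\mu_j(\mathcal C)$ of a cone $\mathcal C$ is the probability that the projection of a standard Gaussian vector onto $\mathcal C$ lies in the relative interior of a $j$-dimensional face. Thus $\operatorname{Prob}[k=j]=\mu_j(\mathcal K)$. Define
$$\chi(\mathcal C)=\begin{cases}(-1)^{\dim\mathcal C}&\text{if }\mathcal C\text{ is a subspace},\\0&\text{otherwise.}\end{cases}$$

We use four known facts.

- *Gauss–Bonnet relation* [5], [6]: $\sum_j(-1)^j\mu_j(\mathcal C)=\chi(\mathcal C)$.
- *Kinematic formula* [5], [6]: for cones $\mathcal C,\mathcal D\subseteq Z$, a Haar-distributed orthogonal map $R$ of $Z$, and $j\ge1$,
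$$\mathbb E\mu_j(\mathcal C\cap R\mathcal D)=\sum_{i=j}^m\mu_i(\mathcal D)\,\mu_{m+j-i}(\mathcal C).\tag{8}$$
- *Steiner formula* [16]: given that the face has dimension $j$, the squared norm of the projection is chi-square with $j$ degrees of freedom.
- *Rado's theorem* [17], [18]: for subspaces $W_1,\dots,W_N$, the largest rank of a family of vectors $w_i\in W_i$ is $\min_J\big[\dim\sum_{i\in J}W_i+N-|J|\big]$.

We begin with the properties of $k$.

**Lemma 2.** *We have $\mathbb E(-1)^k=0$ and $\mathbb Ee^{k/2}\le p^{e-1}$. The sequence $\delta_p$ is nondecreasing, with $\delta_2=1/2$, $\delta_3=5/6$ and $\delta_4=1+2\omega$, where $\omega=0.04386\ldots$ is the normalized solid angle at a vertex of a regular tetrahedron. Finally, $\delta_p\le2\ln p$ and $\delta_p/(2\ln p)\to1$.*

*Proof.* The first identity is the Gauss–Bonnet relation. The polar cone $\mathcal K^\circ$ consists of the vectors of $Z$ whose first coordinate is largest, so it has Gaussian measure $\mu_0(\mathcal K)=1/p$. These two facts determine the laws of $k$ for $p=2,3,4$:
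$$\big(\tfrac12,\tfrac12\big),\qquad\big(\tfrac13,\tfrac12,\tfrac16\big),\qquad\big(\tfrac14,\tfrac12-\omega,\tfrac14,\omega\big).\tag{9}$$

Let $\rho(z)=\operatorname{dist}(z,\mathcal K^\circ)$, which is the norm of the projection of $z$ onto $\mathcal K$. With independent standard normal variables $\gamma_a$, the Steiner formula gives
$$\delta_p=\mathbb E\rho^2=\mathbb E\min_c\Big[(\gamma_1-c)^2+\sum_{a=2}^p(\gamma_a-c)_+^2\Big].$$
This is nondecreasing in $p$.

Fix $\epsilon\in(0,1)$ and put $b=(1-\epsilon)\sqrt{2\ln p}$. With probability tending to one as $p\to\infty$, at least $b^2$ of the variables $\gamma_2,\dots,\gamma_p$ exceed $b+1$. The minimum is then at least $\min\{b^2,(b-\gamma_1)_+^2\}$. Hence $\liminf\delta_p/(2\ln p)\ge1$.

For the upper bounds we use Maurey's argument [19]. Let $0<\theta<1$, $z\in Z$ and $w\in\mathcal K^\circ$. Then
$$\|(1-\theta)z+\theta w\|^2\le(1-\theta)\big(\|z\|^2-\theta\rho(z)^2\big)+\theta\|w\|^2.$$
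The Prékopa–Leindler inequality therefore gives $(\mathbb Ee^{\theta\rho^2/2})^{1-\theta}p^{-\theta}\le1$. By the Steiner formula, this says
$$\mathbb E(1-\theta)^{-k/2}\le p^{\theta/(1-\theta)}.$$
Taking $\theta=1-1/e$ gives the exponential moment. Letting $\theta\to0$ gives $\delta_p\le2\ln p$. ∎

The constants $2$ and $2e$ obtained in this way parallel the weak and strong thresholds of sparse recovery [20].

Let $E$ be a uniformly oriented subspace of $Z$ whose dimension has the law of $k$. The next lemma compares $R\mathcal K$ with $E$. We write $\operatorname{ri}$ for relative interior.

**Lemma 3.** *Let $\mathcal C\subseteq Z$ be a cone.*

*(i) $\mathbb E\chi(\mathcal C\cap R\mathcal K)=\mathbb E\chi(\mathcal C\cap E)$.*

*(ii) If a set $\mathcal C^+$ satisfies $\operatorname{ri}\mathcal C\subseteq\mathcal C^+\subseteq\mathcal C\setminus\{0\}$, then $R\mathcal K$ and $E$ meet $\mathcal C^+$ with the same probability.*

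*(iii) $\operatorname{Prob}[\mathcal C\cap R\mathcal K=\{0\}]\le\operatorname{Prob}[\mathcal C\cap E=\{0\}]$.*

*Proof.* Formula (8) is linear in the intrinsic volumes of $\mathcal D$, and $\mathbb E\mu_i(E)=\mu_i(\mathcal K)$. So $\mathbb E\mu_j(\mathcal C\cap R\mathcal K)=\mathbb E\mu_j(\mathcal C\cap E)$ for $j\ge1$. The same holds for $j=0$, because intrinsic volumes sum to one. The Gauss–Bonnet relation gives (i).

We next claim that, for any cone $\mathcal D$, almost surely either $\mathcal C\cap R\mathcal D=\{0\}$ or $R\mathcal D$ meets $\operatorname{ri}\mathcal C$. Almost surely, the spans of any face of $\mathcal C$ and any face of $R\mathcal D$ either meet only at $0$ or sum to $Z$. If $R\mathcal D$ misses $\operatorname{ri}\mathcal C$, some nonzero linear functional is nonnegative on $\mathcal C$ and nonpositive on $R\mathcal D$. It vanishes at any common point $z\ne0$, and hence on the smallest face of each cone that contains $z$. These two faces span $Z$, a contradiction. This proves the claim.

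If $\mathcal C$ is not a subspace, no subspace contained in $\mathcal C$ meets $\operatorname{ri}\mathcal C$. The claim then gives, almost surely,
$$\chi(\mathcal C\cap R\mathcal D)=1\big[\mathcal C\cap R\mathcal D=\{0\}\big].\tag{10}$$
By symmetry, (10) also holds if $\mathcal D$ is not a subspace.

In (ii) we have $0\notin\operatorname{ri}\mathcal C$, so $\mathcal C$ is not a subspace. By the claim, (10) is almost surely the indicator that $R\mathcal D$ misses $\mathcal C^+$. Thus (ii) follows from (i). So does (iii), with equality, when $\mathcal C$ is not a subspace.

It remains to prove (iii) for a subspace $\mathcal C$ of codimension $j$. The case $j=m$ is trivial, so let $j<m$. By (10) and (i), the left side of (iii) equals $f(j):=\mathbb E(-1)^{(k-j)_+}$. A smaller subspace is easier to miss, so $f(j)\le f(j+1)$. Therefore
$$f(j)\le\tfrac12\big(f(j)+f(j+1)\big)=\operatorname{Prob}[k\le j]=\operatorname{Prob}[\mathcal C\cap E=\{0\}].\qquad∎$$

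We can now prove the Crofton formula for separately rotated factors. The subspace in it need be neither random nor in general position.

**Proposition 2.** *Fix any subspace $\mathcal L\subseteq Z^n$ and any $B\subseteq S$. Let $R_s$ and $E_s$, $s\in S$, be independent copies of $R$ and $E$. Put*
$$P=\operatorname{Prob}\Big[z_B=0\text{ for all }z\in\mathcal L\cap\prod_sR_s\mathcal K\Big],\qquad d=\dim\Big\{z_B:z\in\mathcal L\cap\prod_sE_s\Big\}.$$
*Then $P=\mathbb E(-1)^d$ and $P\le\operatorname{Prob}[d=0]$.*

*Proof.* We replace the factors $R_s\mathcal K$ by $E_s$ one at a time, always conditioning on all the other factors.

*Step 1: states outside $B$.* Let $s\notin B$, and let $\mathcal C_0$ be the cone of all $z\in\mathcal L$ that satisfy the constraints at the other states. Put
$$\mathcal C=\{z_s:z\in\mathcal C_0\},\qquad\mathcal C^+=\{z_s:z\in\mathcal C_0,\ z_B\ne0\}.$$
The event defining $P$ fails exactly when the factor at $s$ meets $\mathcal C^+$. If $\mathcal C^+$ is empty or contains $0$, that factor is irrelevant.

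Suppose otherwise. The factors in $B$ are still pointed, so some linear functional of $z_B$ is positive on their product except at $0$. This functional is nonnegative and not identically zero on $\mathcal C_0$, so it is positive on $\operatorname{ri}\mathcal C_0$. Linear maps take relative interiors onto relative interiors, and hence $\operatorname{ri}\mathcal C\subseteq\mathcal C^+$. By Lemma 3(ii), the replacement leaves the probability unchanged.

After all these replacements, define the subspace
$$\mathcal L'=\{z_B:\ z\in\mathcal L,\ z_s\in E_s\text{ for all }s\notin B\}.$$
We have shown that $P$ is the probability that $\mathcal L'\cap\prod_{s\in B}R_s\mathcal K=\{0\}$. This intersection is pointed, so
$$P=\mathbb E\chi\Big(\mathcal L'\cap\prod_{s\in B}R_s\mathcal K\Big).\tag{11}$$

*Step 2: states in $B$.* For any cone $\mathcal G$ and any linear map $\alpha$,
$$\chi(\mathcal G)=\chi(\mathcal G\cap\ker\alpha)\,\chi(\alpha\mathcal G).\tag{12}$$
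If $\mathcal G$ is a subspace, this is rank–nullity. It remains to check that $\mathcal G$ is a subspace whenever both cones on the right are. Given $z\in\mathcal G$, choose $z'\in\mathcal G$ with $\alpha z'=-\alpha z$. Then $z+z'\in\mathcal G\cap\ker\alpha$, so $-z=z'-(z+z')\in\mathcal G$, as required.

Let $s\in B$ and $\alpha z=z_s$. Let $\mathcal C_0$ now be the part of $\mathcal L'$ that satisfies the constraints at the other states of $B$. If the factor at $s$ is $\mathcal D$, then (12) gives
$$\chi(\mathcal C_0\cap\alpha^{-1}\mathcal D)=\chi(\mathcal C_0\cap\ker\alpha)\,\chi(\alpha\mathcal C_0\cap\mathcal D).$$
The first term on the right does not involve $\mathcal D$. By Lemma 3(i), each replacement preserves the expectation in (11). At the end the intersection is a subspace of dimension $d$, so $P=\mathbb E(-1)^d$.

*Step 3: the inequality.* The cone $\mathcal C_0\cap\alpha^{-1}\mathcal D$ equals $\{0\}$ exactly when both $\mathcal C_0\cap\ker\alpha$ and $\alpha\mathcal C_0\cap\mathcal D$ do. By Lemma 3(iii), each replacement in Step 2 can only increase the probability of a trivial intersection. Hence $P\le\operatorname{Prob}[d=0]$. ∎

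**Proof of Theorem 1.** The matrix $\Xi_s$ sends any fixed orthonormal family in $Z$ to independent $N(0,\Sigma_s)$ vectors. The law of the subspace (1) is therefore invariant under separate orthogonal maps of its $n$ blocks. So we may replace $\mathcal K^n$ in Lemma 1 by $\prod_sR_s\mathcal K$, and apply Proposition 2 conditionally on $\mathcal L$.

To find the law of $d$, condition on the $E_s$, and call their dimensions $k_s$. Then $\mathcal L\cap\prod_sE_s$ is the space of linear relations among independent Gaussian vectors, of which $k_s$ have a nondegenerate law on $\mathcal V_s$. Such a family almost surely has the largest possible rank, because a nonzero minor vanishes only on a null set. By Rado's theorem, that rank is $\min_I[r(I)+k(S\setminus I)]$.

The space of relations thus has dimension $\nu(S)$. In the same way, the relations with $z_B=0$ have dimension $\nu(S\setminus B)$. Hence $d=d_B$ almost surely. This proves (3) and the first inequality in (4). The second follows from
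$$1-\mathbb E(-1)^{d_B}=2\operatorname{Prob}[d_B\text{ is odd}].$$
Being told the policy on $F$ amounts to deleting the blocks in $F$. ∎

This proof applies to arbitrary fixed vectors $y_s$. Along a trajectory, however, the $y_s$ depend on the matrices $\Xi_s$. The last lemma removes this dependence exactly.

**Lemma 4.** *Let $W:\mathbb R^n\to H$ be a fixed linear surjection with $Wu\ne0$, and let $O$ be a Haar-distributed orthogonal map of $H$. For $t\le n-1$, the space*
$$F_t=\operatorname{span}\{OWu,\dots,(OW)^tu\}$$
*is a uniformly distributed $t$-dimensional subspace of $H$.*

*Proof.* Put $F_0=D_0=\{0\}$ and $D_t=W(\mathbb Ru+F_{t-1})$, so that $F_t=OD_t$. We expose $O$ successively on the increasing spaces $D_t$.

Suppose that $F_{t-1}$ is uniform of dimension $t-1\le n-2$. The kernel of $W$ is a line different from $\mathbb Ru$, so almost surely it is not contained in $\mathbb Ru+F_{t-1}$. Hence $\dim D_t=t$. Write $D_t=D_{t-1}\oplus\mathbb Rw$, where $w\perp D_{t-1}$ is a unit vector determined by the exposed data.

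Given those data, $O$ is a Haar isometry from the orthogonal complement of $D_{t-1}$ in $H$ onto that of $F_{t-1}$. So $Ow$ is a uniform unit vector orthogonal to $F_{t-1}$, and $F_t=F_{t-1}\oplus\mathbb ROw$ is uniform. ∎

**Proof of Theorem 2.** Let $W$ have columns $\sum_a\bar Q(s,a)\xi_{s,a}$. It almost surely satisfies the hypotheses of Lemma 4. Since $x_{t+1}=u+\sigma Wx_t$, the vectors $x_1,\dots,x_T$ span
$$\mathcal X(W)=\operatorname{span}\{u,Wu,\dots,W^{T-1}u\},$$
whatever the value of $\sigma$. The equations defining $\mathcal L$ are
$$\sum_sx(s)\,\Xi_sz_s=0\quad\text{for all }x\in\mathcal X(W).\tag{13}$$

Replace every $\Xi_s$ by $O\Xi_s$, with a single independent $O$. This preserves the joint law of the $\Xi_s$. The factor $O$ cancels from the sum in (13), while $\mathcal X(W)$ becomes $\mathcal X(OW)=\mathbb Ru+F_{T-1}$.

By Lemma 4, this last space is independent of the $\Xi_s$. It is distributed as the span of $\mathbf 1$ and $T-1$ standard Gaussian vectors. Almost surely, any $T$ rows of this basis are linearly independent. Conditionally on it, the proof of Theorem 1 applies with
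$$r(I)=(n-1)\min\{|I|,T\}.$$
Since $k_s\le p-1\le n-1$, we obtain $\nu(J)=(k(J)-T(n-1))_+$.

If all entries of $\bar Q$ are positive, every direction in $Z^n$ is feasible. The policy is then revealed exactly when $\mathcal L=\{0\}$. The rank computation with all $k_s=p-1$ gives, almost surely,
$$\dim\mathcal L=\big(n(p-1)-T(n-1)\big)_+,$$
and the dimension is never smaller than this. For $2\le p\le n$, the right side vanishes exactly when $T\ge p$. ∎

## VI. EXAMPLES

A ring provides a direct check of (3). Let $n\ge3$ and $\Gamma(s)=\{s,s+1\}$ modulo $n$, so that an action is a probability of advancing. A change of policy preserves the stationary pd exactly when it changes the flow on every edge of the ring by the same amount. The policy is therefore revealed exactly when each $\pi(s)$ is the fastest or the slowest action of its state and both kinds occur. This has probability $(2^n-2)/p^n$.

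On the other hand, (2) gives
$$\nu(S)=\sum_s(k_s-1)_++1[\text{all }k_s\ge1].$$
From $\operatorname{Prob}[k=0]=1/p$ and $\mathbb E(-1)^k=0$, we get $\mathbb E(-1)^{(k-1)_+}=2/p$ and $\mathbb E[(-1)^{k-1};\,k\ge1]=1/p$. So (3) equals $(2/p)^n-2p^{-n}$, in agreement with the direct count.

For the complete graph with $p\le n$, steady-state observations obey (6) with $T=1$, whatever the covariances $\Sigma_s$. Convolving the laws in (9) gives the following probabilities that the policy is revealed.

| | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|
| $n=9$ | 0.996 | 0.603 | 0.231 |
| $n\to\infty$ | 1 | 1 | 0 |

## VII. CONCLUSION

We have computed the probability that observed state distributions determine a deterministic policy in a Gaussian random MDP. Nonnegativity reduces the $p-1$ unknowns of each state to a random number of unknowns with mean $\delta_p$. On regular graphs of large degree, the steady state consequently exposes almost all of the policy with three actions and almost none of it with four. In the isotropic model, about $2\ln p$ transitions are necessary and sufficient.

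Several questions remain open. The trajectory formula is proved only for isotropic MDPs with a uniform start. For revealing all deterministic policies at once, we have located the leading constant only between $2$ and $2e$. We have also not treated non-Gaussian transitions or the sampling noise of a finite swarm.
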